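# Minimizing the Mean Absolute Percentage Error without Instance Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best regression model under the Mean Absolute Percentage Error (MAPE) can be found by one weighted Mean Absolute Error (MAE) fit. We show that this reduction needs both the weights and the absolute error. Given an unweighted MAE solver and a weighted least squares solver, no method making subexponentially many calls improves, in the worst case, on replicating the observations. We determine the resulting approximation ratio. We also construct classes of models for which both solvers run in polynomial time, while it is NP-hard to tell an optimal MAPE of 1% from one of 100%.

## 1 Introduction

Consider a training set $(X_i,Y_i)_{1\le i\le N}$ with nonzero real targets, and a class $G$ of regression models. The empirical MAPE of $g\in G$ is
$$
\widehat L_{MAPE}(g)=\frac1N\sum_{i=1}^N\frac{|g(X_i)-Y_i|}{|Y_i|}.
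$$
De Myttenaere, Golden, Le Grand and Rossi [1, 2] observed that this risk can be minimized by any MAE solver for $G$ that accepts instance weights. Their statistical analysis needs less, since it bounds the VC-dimension attached to the MAPE by that of the *unweighted* MAE. We ask whether the computational result can be improved in the same way, or whether a solver for the Mean Square Error (MSE) could be used instead.

There are reasons to expect so. Weights can be replaced by sampling in classification [3], and they do not affect the approximability of many combinatorial problems [4]. For linear models, about $N^{1/3}$ weighted least squares fits minimize an absolute error within any fixed ratio above one [5]. One can also modify the targets: if all models predict 0 or 1 at some input, a target $b\in[0,1/2]$ acts there as the target 0 with weight $1-2b$.

For an arbitrary class, however, sampling or replication inflates the data by a factor proportional to the *range* $R=\max|Y_i|/\min|Y_i|$. We know of no earlier lower bound showing that this cost is necessary.

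On the practical side, Section 3 describes what can be achieved without weights. On the theoretical side, Section 4 gives three matching lower bounds.

- If the MAE solver accepts $\kappa N$ examples, the best worst-case approximation ratio reachable with subexponentially many calls is exactly $R/\kappa$ for integers $\kappa\le R/2$. It is $1+(1+o(1))R/(2\kappa)$ for $\kappa\gg R\ge 2$. Weighted least squares calls do not help. These values follow from a bound that holds for each individual training set.
- If the MAE solver accepts between $2N$ and $o(NR)$ examples, the ratio $\rho$ takes $(\rho/(\rho-1))^{N+o(N)}$ calls to it.
- Knowing the class does not remove the difficulty. For some explicit classes, MAE and weighted MSE minimization are polynomial, while approximating the MAPE is NP-hard and takes time $R^{1-o(1)}$ under the Strong Exponential Time Hypothesis.

The next section fixes the notation used in both parts.

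## 2 General setting

We assume that the $X_i$ are distinct. We write $y_i=|Y_i|$ and choose the unit so that $\min y_i=1$ and $\max y_i\le R$. In the lower bounds the input space is $\{X_1,\dots,X_N\}$.

A model $g$ is identified with its vector of scaled residuals,
$$
e_i=\frac{g(X_i)-Y_i}{Ny_i},\qquad\text{so that}\qquad \widehat L_{MAPE}(g)=\|e\|_1 .
$$
A class $G$ is then a subset of $\mathbb R^N$. We only consider classes on which the minima below are attained. We denote by $e^*$ an optimal model for the MAPE, and set $L^*=\|e^*\|_1$.

An *MAE call of size $M$* is a list of at most $M$ pairs $(X_i,b)$. Inputs may be repeated or omitted, and the pseudo-targets $b$ are arbitrary real numbers. The solver returns some model of $G$ that minimizes the sum of the $|g(X_i)-b|$. In terms of residuals, after transforming the pseudo-targets accordingly, it minimizes
$$
F(e)=\sum_i f_i(e_i),\qquad f_i(t)=y_i\sum_{l=1}^{k_i}|t-b_{il}|,\qquad \sum_i k_i\le M. \tag{1}
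$$
An *MSE call* returns a minimizer of
$$
F(e)=\sum_i w_i(e_i-c_i)^2, \tag{2}
$$
with arbitrary weights $w_i\ge0$ and centers $c_i$. MSE calls are thus always allowed to be weighted.

A *reduction* knows the training set but not $G$. It may be adaptive and randomized, and its own computations are free. It outputs one of the models returned by the solver. Allowing it to guess a model would change nothing, as the guess can be submitted as the pseudo-targets of one more call.

A reduction has *ratio* $\rho\ge1$ if, for every class and every solver, its output has MAPE at most $\rho L^*$ with probability at least $1/2$. We count its calls in the worst case.

## 3 Practical issues

### 3.1 Replication

Let $M\ge N$. For a scale $s>0$, define
$$
k_i(s)=\Big\lceil \frac{s}{y_i}\Big\rceil,\qquad a_i(s)=\frac{y_ik_i(s)}{s},\qquad S_M=\Big\{s\ge1:\ \sum_ik_i(s)\le M\Big\}.
$$
Repeating observation $i$ exactly $k_i(s)$ times overweights it by the factor $a_i(s)$, and
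$$
1\le a_i(s)\le\max(2,R/s).
$$
For $s\in S_M$ and $c\in\mathbb R^N$, one call of size $M$ minimizes $\sum_i a_i(s)|e_i-c_i|$. Its answer $\hat e$ satisfies
$$
\|\hat e\|_1\le\|c\|_1+\sum_ia_i(s)|\hat e_i-c_i|\le\|c\|_1+\sum_ia_i(s)|e^*_i-c_i|. \tag{3}
$$
In particular, plain MAE regression ($s=1$, $c=0$) returns a model whose MAPE $v$ satisfies $v/R\le L^*\le v$. If $v=0$ the problem is solved, so we assume $v>0$ in this section.

For an integer $1\le n\le N$, let
$$
\rho_{M,n}=\max_{\nu}\ \min_{s\in S_M}\ \sum_i\nu_ia_i(s), \tag{4}
$$
where $\nu$ ranges over the probability vectors with all $\nu_i\le1/n$. The vector $k(s)$ is a nondecreasing, left-continuous step function with at most $M$ values on $S_M$. The minimum in (4) is therefore attained at the right end of one of these steps. Taking $s=1$ shows that $\rho_{M,n}\le R$.

**Proposition 1.** *With MAE calls of size $M$, the ratio $\rho_{M,1}$ is reached in at most $M$ calls, and the ratio $\rho_{M,n}$ in at most $M(2+\log_2R)\binom{2N+2n}{2n}$ calls.*

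*Proof.* For the first claim, try every $k(s)$ with $c=0$ and keep the best model. Then apply (3) and (4) with $\nu_i=|e_i^*|/L^*$.

For the second claim, we also guess the large residuals. One of the numbers $h=2^{-j}v/n$, with $0\le j\le\lceil\log_2R\rceil$, lies in $(L^*/(2n),L^*/n]$. Let $c$ be $e^*$ rounded towards zero to multiples of this $h$. Then $c/h$ is an integer vector of $\ell_1$ norm at most $2n$, and there are at most $\binom{2N+2n}{2n}$ such vectors. We try every $h$, every such vector and every $k(s)$.

For the correct guess, the numbers $|e_i^*-c_i|/L^*$ are at most $1/n$ and sum to $1-\|c\|_1/L^*$. They can be increased to form a probability vector $\nu$ with entries at most $1/n$. Since $a_i(s)\ge1$, the right-hand side of (3) is at most $L^*\sum_i\nu_ia_i(s)$. ∎

### 3.2 Random boxes

Small calls can reach any ratio above one, provided that we make very many of them.

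**Proposition 2.** *For fixed $\rho>1$ and large $N$, the ratio $\rho$ is reached with $O\big(N(1+\ln R)(\rho/(\rho-1))^N\big)$ MAE calls of size $2N$.*

*Proof.* For $z\ge0$, the function $\sum_iy_i(|e_i-z_i|+|e_i+z_i|)$ is minimal exactly on the box $\{e:\ |e_i|\le z_i\text{ for all }i\}$. If this box contains $e^*$, the call returns a model of MAPE at most $\sum_i z_i$.

Draw $z$ uniformly on the simplex $\{z\ge0:\sum_iz_i=t\}$, where $t>L^*$. The box contains $e^*$ with probability $(1-L^*/t)^{N-1}$.

One of the values $t=\rho v(1+1/N)^{-j}$, with $0\le j\le\lceil2N\ln R\rceil$, lies between $\rho L^*/(1+1/N)$ and $\rho L^*$. For this value the probability is at least
$$
\Big(1-\frac1\rho\Big)^{N-1}\Big(1-\frac1{N(\rho-1)}\Big)^{N-1},
$$
and the second factor has a positive limit. It suffices to draw $O((\rho/(\rho-1))^N)$ boxes for each $t$. ∎

### 3.3 Two examples

We now evaluate (4) in the worst case for $M=\kappa N$, where $\kappa$ is a positive integer. For every training set, $[1,\kappa]\subset S_M$.

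In both examples $n=\lfloor N/(2\kappa)\rfloor\ge1$, and $N-n$ targets are equal to 1. A scale $s>\kappa$ would then need at least $(\kappa+1)(N-n)+n>M$ examples, so $S_M=[1,\kappa]$. We take $\nu$ uniform on the $n$ other observations.

**Small calls.** Let $\kappa\le R/2$. On any training set, the single call with $s=\kappa$ has ratio $R/\kappa$. If the $n$ other targets are equal to $R$, they have $a_i(s)\ge R/\kappa$ on $S_M$. Hence
$$
\rho_{M,n}=\rho_{M,1}=R/\kappa. \tag{5}
$$

**Large calls.** Let $R\ge2$, $\kappa\ge4R$ and $\eta=\sqrt{R/\kappa}$. With $\sigma(x)=\lceil x\rceil-x$, we have
$$
a_i(s)-1=\frac{\sigma(s/y_i)}{s/y_i}.
$$
Consider an interval of length $\ell=j+f$, with $j$ an integer and $0\le f<1$. The integral of $\sigma$ over it lies between $(j+f^2)/2$ and $(j+1)/2$. Since $j+f^2\ge\ell^2/(j+1)$, the mean of $\sigma$ lies between $\frac{\ell}{2(\ell+1)}$ and $\frac{\ell+1}{2\ell}$.

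When $s$ is uniform on $[(1-\eta)\kappa,\kappa]$, each $s/y_i$ is uniform on an interval of length at least $1/\eta$. Averaging over $s$ gives, for every training set,
$$
\rho_{M,1}\le1+\frac{R}{2\kappa}\cdot\frac{1+\eta}{1-\eta}. \tag{6}
$$

Conversely, let the inverses of the $n$ other targets be equally spaced in $[1/R,(1+\eta)/R]$. For $s\in[1,\kappa]$, the corresponding $s/y_i$ are equally spaced in an interval of length $\ell=\eta s/R\le1/\eta$, and are at most $(1+\eta)\ell/\eta$. The variation of $\sigma$ on these intervals is uniformly bounded, so the Riemann sums converge uniformly in $s$ as $N\to\infty$. The mean of $a_i(s)-1$ under $\nu$ is therefore at least $\frac{\eta}{2(1+\eta)(\ell+1)}-o(1)$, and
$$
\rho_{M,n}\ge1+\frac{R}{2\kappa}\cdot\frac1{(1+\eta)^2}-o(1). \tag{7}
$$

## 4 Theoretical issues

The methods of Section 3 make little use of adaptivity or of pseudo-targets, and none of least squares. We now show that they cannot be improved. As in other oracle lower bounds (see e.g. [6]), we hide one good solution in an instance that is otherwise known. The work lies in describing what a single call can reveal.

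### 4.1 Classes of models

All our classes contain the set of strongly biased models
$$
B=\Big\{e\in\mathbb R^N:\ \Big|\sum_ie_i\Big|\ge1\Big\}.
$$
These models have MAPE at least 1. For positive targets, $B$ contains the null model, whose MAPE is exactly 1. Since $B$ is a union of two half-spaces, the functions (1) and (2) attain their minimum on it.

We say that a call $F$ *exposes* $e$ if $F(e)<\min_BF$.

**Lemma 1.** *Let $e$ be a random vector with $\|e\|_1<1/\rho$ almost surely. If each allowed call exposes $e$ with probability at most $p$, then a reduction of ratio $\rho$ needs at least $1/(2p)$ calls.*

*Proof.* Fix a solver for $B$. On $G=B\cup\{e\}$, use the solver that returns $e$ when $e$ is exposed and otherwise answers as it does on $B$.

Fix the random choices of a reduction making at most $Q$ calls. Its calls on $B$ do not depend on $e$, and its run on $G$ is identical unless one of those calls exposes $e$. It therefore outputs $e$ with probability at most $Qp$. Every other output has MAPE at least $1>\rho L^*$, so $Qp\ge1/2$. ∎

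We will often use sparse models. Let $u_1,\dots,u_N$ be the canonical basis. For $\beta>1$ and indices $I_1,\dots,I_m$, not necessarily distinct, set
$$
e=\frac1{\beta m}\sum_{l=1}^mu_{I_l}. \tag{8}
$$
This model has MAPE $1/\beta$.

### 4.2 Exposed models

#### 4.2.1 MAE calls

Every MAE call, whatever its pseudo-targets, is governed by one of the replication scales.

**Lemma 2.** *Let $F$ be an MAE call of size $M$ that exposes some nonnegative vector. Let $z$ minimize $F$ on $\{z\ge0:\sum_iz_i\ge1\}$. Then $\sum_iz_i=1$, and there is $s\in S_M$ such that every exposed $e\ge0$ satisfies*
$$
\sum_ie_i+\sum_i\big(a_i(s)-1\big)(e_i-z_i)_+<1. \tag{9}
$$

*Proof.* The problem defining $z$ is a linear program. Let $s\ge0$ be an optimal multiplier of the constraint $\sum_iz_i\ge1$. Then each $z_i$ minimizes $f_i(t)-st$ over $t\ge0$, and $s(\sum_iz_i-1)=0$.

If $s=0$, the point $z\in B$ minimizes $F$ on the whole nonnegative orthant, and no nonnegative vector is exposed. Hence $s>0$ and $\sum_iz_i=1$.

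The right derivative of $f_i$ at $z_i$ is at least $s$. By (1), it is an integer multiple of $y_i$ and is at most $k_iy_i$. It is therefore at least $y_i\lceil s/y_i\rceil=sa_i(s)$, and $k_i\ge k_i(s)$. It follows that $\sum_ik_i(s)\le M$.

Using the minimality of $z_i$ when $0\le e_i\le z_i$, and convexity when $e_i>z_i$, we obtain
$$
f_i(e_i)-f_i(z_i)\ge s(e_i-z_i)+s\big(a_i(s)-1\big)(e_i-z_i)_+ .
$$
An exposed vector satisfies $F(e)<F(z)$, so summing over $i$ gives (9).

Finally, if $s<1$ we replace it by 1. This leaves the $k_i(s)$ unchanged and decreases the $a_i(s)$. ∎

#### 4.2.2 MSE calls

A least squares call exposes a sparse model only if it has already singled out most of its support.

**Lemma 3.** *Fix $\beta$ and $m$. For each MSE call there is a set $Z$ of at most $12\beta^2m$ indices with the following property: if a model (8) is exposed, more than $m/2$ of its $I_l$ belong to $Z$.*

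*Proof.* Let $F_0=\min_BF$. If $F_0=0$, nothing is exposed and we take $Z=\emptyset$. Otherwise all $w_i$ are positive, $|\sum_ic_i|<1$, and
$$
F_0=\frac{(1-|\sum_ic_i|)^2}{\sum_i1/w_i}.
$$
Set $r_i=F_0/w_i$. Then $\sum_ir_i\le1$, and $e$ is exposed exactly when
$$
\sum_i\frac{(e_i-c_i)^2}{r_i}<1. \tag{10}
$$
By the Cauchy–Schwarz inequality, (10) implies $\|e-c\|_1<1$. If $\|c\|_1>2$ we can thus take $Z=\emptyset$ again. Otherwise let
$$
Z=\Big\{i:\ |c_i|\ge\frac1{2\beta m}\Big\}\cup\Big\{i:\ r_i\ge\frac1{8\beta^2m}\Big\}.
$$
Its size is at most $4\beta m+8\beta^2m\le12\beta^2m$.

An index outside $Z$ that occurs $j\ge1$ times in (8) contributes at least
$$
\Big(\frac{j}{2\beta m}\Big)^2\,8\beta^2m\ge\frac{2j}{m}
$$
to (10). Hence fewer than $m/2$ of the $I_l$ lie outside $Z$. ∎

### 4.3 Optimality of replication

Proposition 1 reaches the ratio $\rho_{M,n}$ at the price of $\exp(O(n\log(2N/n)))$ guesses. Going below this ratio takes a number of calls exponential in $n$.

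**Theorem 1.** *Consider any training set of range at most $R$. Let $M\ge N$, $1\le n\le N$ and $0<\delta\le\min(1,\rho_{M,n}-1)$. A reduction of ratio $\rho_{M,n}-\delta$ that uses MAE calls of size $M$ and weighted MSE calls makes at least*
$$
\frac13\exp\Big(\frac{\delta^3n}{384R^4}\Big)
$$
*calls.*

*Proof.* Let $\nu$ attain the maximum in (4), and set
$$
\beta=\rho_{M,n}-\frac{2\delta}3\in(1,R],\qquad m=\Big\lfloor\frac{\delta n}{48R^2}\Big\rfloor .
$$
If $m=0$, the claimed bound is smaller than 1. Otherwise draw $I_1,\dots,I_m$ independently from $\nu$ and define $e$ by (8). Its MAPE is $1/\beta<1/(\rho_{M,n}-\delta)$.

Consider an MAE call that exposes some nonnegative vector, and take $z$ and $s$ from Lemma 2. The variables
$$
V_l=\big(a_{I_l}(s)-1\big)(1-\beta mz_{I_l})_+
$$
are independent and take values in $[0,R]$. We have $(j-x)_+\ge j(1-x)_+$ for $j\ge1$ and $x\ge0$. Multiplying (9) by $\beta$ thus shows that, if $e$ is exposed,
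$$
\frac1m\sum_lV_l<\beta-1.
$$
On the other hand, $\sum_i\nu_iz_i\le1/n$, and so
$$
\mathbb E\,V_l\ge\sum_i\nu_i\big(a_i(s)-1\big)-\frac{R\beta m}{n}\ge\rho_{M,n}-1-\frac{\delta}{48}\ge\beta-1+\frac\delta2 .
$$
By Hoeffding's inequality, $e$ is exposed with probability at most $\exp(-m\delta^2/(2R^2))$.

For an MSE call, the set of Lemma 3 satisfies $\nu(Z)\le12R^2m/n\le1/4$. By Hoeffding's inequality again, $e$ is exposed with probability at most $\exp(-m/8)$.

Lemma 1 therefore applies with $p=\exp(-m\delta^2/(8R^2))$. The result follows from $m>\delta n/(48R^2)-1$ and $\frac12\exp(-1/8)>\frac13$. ∎

Now fix $\kappa$ and $R$. Let $\rho^*(\kappa,R)$ be the infimum of the ratios that can be guaranteed as $N\to\infty$, on all training sets of range at most $R$, with $\exp(o(N))$ MAE calls of size $\kappa N$ and weighted MSE calls. In the examples of Section 3.3, $n$ is proportional to $N$. Theorem 1 and the bounds of that section give the following values.

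**Corollary.** *If $\kappa\le R/2$, then $\rho^*(\kappa,R)=R/\kappa$. If $R\ge2$ and $\kappa\ge4R$, then with $\eta=\sqrt{R/\kappa}$,*
$$
\frac{R}{2\kappa}\cdot\frac1{(1+\eta)^2}\ \le\ \rho^*(\kappa,R)-1\ \le\ \frac{R}{2\kappa}\cdot\frac{1+\eta}{1-\eta}.
$$

For instance, take targets between 1 and 1000 and a solver that accepts ten times the original data. One call guarantees the ratio 100, while guaranteeing the ratio 99 takes exponentially many calls.

### 4.4 Number of calls

When the calls are much too small for replication, random boxes have the best possible exponent.

**Theorem 2.** *Fix $\rho>1$. Let $M$ and $R$ depend on $N$, with $M\ge2N$, $M=o(NR)$ and $\ln R\le\exp(o(N))$. The least number of MAE calls of size $M$ that guarantees the ratio $\rho$ on all training sets of range at most $R$ is*
$$
\Big(\frac{\rho}{\rho-1}\Big)^{N+o(N)}.
$$

*Proof.* The upper bound is Proposition 2.

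For the lower bound, let $N_1=\lceil\sqrt{MN/R}\rceil=o(N)$ targets be equal to 1, and let the other $N_2=N-N_1$ be equal to $R$. Every $s\in S_M$ is at most $M/N_1$. The large targets thus satisfy
$$
a_i(s)-1\ge\Gamma:=\sqrt{NR/M}-1,
$$
and $\Gamma$ tends to infinity. In the rest of the proof, sums run over the large targets.

Fix $\beta>\rho$. Let the $\xi_i$ be independent, each equal to 0 with probability $1-1/\beta$ and otherwise exponential with mean $\beta$. (This law is the optimal input of the additive exponential noise channel [7].) Set $e_i=\xi_i/(\beta N_2)$ on the large targets and $e_i=0$ elsewhere.

Since $\mathbb E\,\xi_i=1$, the central limit theorem shows that the event
$$
A=\Big\{N_2\le\sum_i\xi_i<\beta N_2/\rho\Big\}
$$
has probability tending to $1/2$. On $A$ we have $\|e\|_1<1/\rho$.

Consider a call that exposes some nonnegative vector. Take $z$ from Lemma 2 and set $\zeta_i=\beta N_2z_i$, so that $\sum_i\zeta_i\le\beta N_2$. By (9), if $e$ is exposed then
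$$
\sum_i(\xi_i-\zeta_i)_+<\beta N_2/\Gamma .
$$
Let
$$
\theta=\frac1{\beta-1},\qquad \mu=\theta-\frac1\beta=\frac\theta\beta,\qquad K=\sqrt\Gamma .
$$
For large $N$ we have $K>\mu$, and for every $\zeta\ge0$,
$$
\begin{aligned}
\mathbb E\exp\big(\theta\xi_i-K(\xi_i-\zeta)_+\big)
&=1-\frac1\beta+\frac1{\beta^2}\int_0^\infty\exp\big(\mu x-K(x-\zeta)_+\big)\,dx\\
&=\exp(\mu\zeta)\Big(1-\frac1\beta+\frac1{\beta^2(K-\mu)}\Big).
\end{aligned}
$$
When $A$ holds and $e$ is exposed,
$$
\theta\sum_i\xi_i-K\sum_i(\xi_i-\zeta_i)_+\ge\theta N_2-\frac{\beta N_2}{K}.
$$
Since $\mu\sum_i\zeta_i\le\theta N_2$, Markov's inequality gives
$$
P(A\text{ and }e\text{ exposed})\le\exp\Big(\frac{\beta N_2}{K}\Big)\Big(1-\frac1\beta+\frac1{\beta^2(K-\mu)}\Big)^{N_2}=\Big(1-\frac1\beta\Big)^{N-o(N)}.
$$
This bound does not depend on the call. We apply Lemma 1 to the law of $e$ given $A$, and then let $\beta$ decrease to $\rho$. ∎

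### 4.5 Running time

The previous bounds concern methods that see the class only through its solvers. We now give the method a full description of the class. The hidden model will encode a satisfying assignment of a formula. Encoding such a witness with a list-decodable code is an idea of Kumar and Sivakumar [8]. Here it serves to make the two solvers efficient.

We use the following result of Sudan [9], in a form implied by [10].

> Given a prime $q$, a set $Z\subset\mathbb F_q^2$ and integers $d\ge1$ and $t>\sqrt{2d|Z|}$, one can list, in time polynomial in $q$ and $d$, all polynomials of degree at most $d$ whose graph contains at least $t$ points of $Z$. The points of $Z$ need not have distinct abscissas.

**Theorem 3.** *Fix an integer $\beta\ge2$. From a CNF formula $\varphi$ with $d$ variables, one can compute in polynomial time a training set and the description of a class $G_\varphi$ with the following properties.*

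1. *There are $N=O(d^2)$ observations. One target is equal to 1 and all the others are equal to $R=(4\beta+1)2^d$.*
2. *Every MAE call of size $M$, with pseudo-targets of at most $\ell$ binary digits, can be answered exactly in time $M\cdot\mathrm{poly}(|\varphi|,\ell,\log M)$.*
3. *Every weighted MSE call with rational data can be answered exactly in polynomial time.*
4. *The optimal MAPE is $1/\beta$ if $\varphi$ is satisfiable, and 1 otherwise.*

*Proof.* Choose a prime $q$ between $100\beta^2d$ and $200\beta^2d$. The inputs are the $q^2$ points of $\mathbb F_q^2$, with target $R$, and one further point with target 1.

To an assignment $\omega\in\{0,1\}^d$ we associate the polynomial $p_\omega(x)=\sum_j\omega_jx^{j-1}$ over $\mathbb F_q$. Let $e^\omega$ be the model (8) with $m=q$ whose indices are the $q$ points of the graph of $p_\omega$. Set
$$
G_\varphi=B\cup\{e^\omega:\ \omega\text{ satisfies }\varphi\}.
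$$
Membership in $G_\varphi$ can be tested in polynomial time by interpolation. Properties 1 and 4 are immediate.

To answer a call, it is enough to minimize $F$ on $B$ and to find a list of assignments that contains every $\omega$ for which $e^\omega$ is exposed. We then discard the assignments that do not satisfy $\varphi$ and return the best remaining model.

*Minimization on $B$.* For an MSE call, this amounts to a weighted projection on each of two half-spaces. For an MAE call on the half-space $\sum_i e_i\ge1$, start from a coordinatewise minimizer. Then increase the coordinates along the linear pieces of the $f_i$, in order of increasing slope, until the constraint holds. This requires only a sort and a scan. The other half-space is symmetric. The same procedure, started from minimizers on $[0,\infty)$, computes the point $z$ of Lemma 2.

*MAE calls with $M>2^d$.* We tabulate $f_i(0)$ and $f_i(1/(\beta q))$ for all $i$, and go through all the assignments. There are fewer than $M$ of them, and each is evaluated in polynomial time from the table.

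*MAE calls with $M\le2^d$.* Compute $z$. If $\sum_iz_i>1$, Lemma 2 shows that no $e^\omega$ is exposed. Otherwise let
$$
Z=\Big\{i\in\mathbb F_q^2:\ z_i\ge\frac1{2\beta q}\Big\},
$$
which has at most $2\beta q$ elements.

Suppose that $e^\omega$ is exposed. Because one target is equal to 1, the scale of Lemma 2 satisfies $s\le M$. Hence $a_i(s)-1\ge R/s-1\ge4\beta$ on $\mathbb F_q^2$. Each point of the graph of $p_\omega$ outside $Z$ then contributes at least $2/q$ to the second sum in (9). More than $q/2$ points of the graph must therefore lie in $Z$.

*MSE calls.* The set $Z$ in the proof of Lemma 3 is computable in polynomial time. It has at most $12\beta^2q$ elements, and it contains more than $q/2$ points of the graph of $p_\omega$ whenever $e^\omega$ is exposed. We remove from it the input with target 1, if present.

In the last two cases,
$$
2d|Z|\le24\beta^2dq<q^2/4,
$$
so Sudan's algorithm provides the required list in polynomial time. ∎

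Approximating the optimal MAPE within any constant factor is thus NP-hard, even for classes with polynomial MAE and weighted MSE solvers. Taking $\beta=100$ gives the statement of the abstract. On this training set, the MAPE differs from a multiple of the MAE only by the weight of a single observation.

The dependence on $R$ is also sharp. Repeating that observation $R$ times minimizes the MAPE exactly, in time $R\cdot\mathrm{poly}(|\varphi|)$ by property 2. For any $\delta>0$, an algorithm of ratio smaller than $\beta$ running in time $R^{1-\delta}\,\mathrm{poly}(|\varphi|)$ would decide satisfiability in time $2^{(1-\delta)d}\,\mathrm{poly}(|\varphi|)$. This contradicts the Strong Exponential Time Hypothesis [11].

## 5 Conclusion

For general classes of models, the reduction of [1] from the MAPE to the weighted MAE cannot be replaced by an efficient reduction to the unweighted MAE or to weighted least squares. Without instance weights, one must either enlarge the data in proportion to the range of the targets or make exponentially many calls. Moving from the MAE to the MAPE never increases the VC-dimension, yet it can turn a polynomial minimization problem into an NP-hard one.

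Our classes are built for the purpose and are not convex. The lower bounds do not apply to linear models, where the weights can be absorbed into the design matrix. They also require the output to belong to the class, as in empirical risk minimization. We leave open how much of the factor $R$ can be saved by a learner that may combine the returned models, for instance through medians.
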